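# Randomized Symbolic Optimization with O(d log(m+d)) SMT Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The SYMBA algorithm of Li, Albarghouthi, Kincaid, Gurfinkel and Chechik maximizes linear objectives over a formula of linear real arithmetic by calling an SMT solver. It always terminates, but on $m$ linear atoms in $d$ variables it can need $(m/2d)^d$ calls. Bisection avoids this growth, but its number of calls increases with the bit length of the coefficients.

We present HALVE, a randomized algorithm that never errs. Its expected number of calls is bounded independently of the coefficients and of the number of linear objectives. Its queries have polynomial size and contain several copies of the input formula. For real variables and $m\ge 3d$, it makes fewer than $\log_2\binom md+5$ calls in expectation. Every zero-error algorithm that sees the formula only through its atoms and such queries needs more than $\log_2\binom md$ expected calls in the worst case.

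If the coefficients are rational and $k$ of the variables range over the integers, then $k\log_2k+O(k\log\log 4k)$ additional calls suffice. The total is $O(d\log(m+d))$.

**Keywords** optimization modulo theories; query complexity; hashing; integer programming

## 1. Introduction

An SMT solver returns some model of a formula. Many program analyses need extreme models instead. To compute the best abstract transformer for a template domain, for example, one must maximize each of several linear terms $t_1,\dots,t_n$ over a formula $\varphi$ that encodes a program fragment.

Li et al. [19] showed that this can be done without modifying the solver. Their main theorem says that every fair execution of SYMBA terminates, and their soundness theorem says that the result is optimal. They assume real variables and non-strict inequalities, and they leave integer and nonlinear objectives as future work.

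***The Cost of Optimization*** Termination leaves open how many solver calls are needed. A solver may always return the least useful model, and so lead SYMBA through exponentially many local optima. The same holds for the linear search of Sebastiani and Tomasi [23]. Bisection with rational reconstruction [16] resists such a solver, but it pays for every bit of the answer. We show that neither cost is necessary.

***Optimization with* HALVE** Our algorithm bisects the *number of remaining candidates*. Suppose that at most $M$ candidates improve on the best values found so far, and we ask the solver for $M/2$ different ones. If it fails, fewer than $M/2$ exist. If it succeeds, we absorb those it returns, and at most $M/2$ remain. Random hashing reduces this huge query to polynomial size at almost no loss.

It remains to describe a small set of candidates by a short formula. Over the reals, linear programming duality does this. Over the integers, short certificates of optimality cannot exist in general unless NP = coNP. We certify a weaker property, which holds for an optimal point and for at most $k^{O(k)}$ integer vectors in all.

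***Contributions*** Let $\Phi=\sum_{j\le d}\binom mj$. Logarithms are binary.

- For real variables, HALVE optimizes any number of linear objectives with at most $\lceil\log\Phi\rceil+3$ expected calls. Strict inequalities and unbounded objectives are allowed (Thm. 5).
- For rational coefficients and $k$ unbounded integer variables, the bound grows by at most $k\log k+O(k\log\log4k)$. For a single mixed-integer linear program, a bound of this form covers the entire cost (Thm. 5 and Cor. 1).
- Every zero-error black-box algorithm needs more than $\log\binom md$ expected calls in the worst case. Thus, for real variables and $m\ge3d$, the optimal number of calls is determined to within five (Thm. 7).
- For real variables and rational coefficients, $n$ quadratic objectives, concave or not, can be optimized with $\log\Phi+\log n+O(1)$ expected calls to a solver for linear arithmetic (Thm. 6).

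These results count calls. Our queries are larger than SYMBA's, and we make no claim about solver running time. For one objective, a variant with a single copy of $\varphi$ per query loses only a constant factor (Thm. 3).

***Organization*** Sec. 2 gives two examples. Sec. 3 defines and analyzes HALVE. Sec. 4 constructs its queries and proves the main theorem, and Sec. 5 proves the lower bound. Secs. 6 and 7 discuss earlier work and open questions. The appendix constructs the integer certificates.

## 2. HALVE by Example

### 2.1 A Real Example

Consider
$$\varphi\equiv\bigwedge_{i=1}^d\ \bigvee_{a=0}^{g-1}(x_i\le a\wedge x_i\ge a),\qquad t=\sum_{i=1}^d g^{i-1}x_i .$$
There are $m=2dg$ atoms and $g^d$ models, with values $0,\dots,g^d-1$. No two models lie on the same set of boundary hyperplanes, so SYMBA's rules UNBOUNDED and UNBOUNDED-FAIL never apply. Its only way to raise its current value is to ask for a better model. If the solver always returns the next one, this takes $g^d=(m/2d)^d$ calls.

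Now let $g=4$ and $d=2$. Using eight copies of $\varphi$, ask for eight different models. The best of them has value at least 7, so at most eight better models remain. Ask next for four better models, then two, one, and one. After these five calls no better model remains, whatever the solver chose. For larger instances, we will ask only for models in a small random sample.

### 2.2 An Integer Example

Let $E$ be a large integer, and maximize an integer $z$ subject to $0\le 2z\le 2E+1$. Call a feasible integer $z$ a candidate if no *real* solution $z'$ has $z'\ge z+3$. Linear programming can check this condition. The candidates are $E-2$, $E-1$ and $E$. They include the optimum, and no two are congruent modulo 3.

With $k$ integer variables, we will perform such a test in $k$ successive directions. The solver itself guesses the directions.

## 3. HALVE: The Optimization Algorithm

### 3.1 Definitions

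***Formulas*** The arithmetic variables $x$ range over $D=\mathbb Z^k\times\mathbb R^{d-k}$. The formula $\varphi$ is an arbitrary Boolean combination of $m$ linear atoms $\alpha_j\equiv(a_j\cdot x\le b_j)$ and of atoms of a background theory that do not mention $x$. Negation provides strict inequalities.

The objectives $T=\{t_1,\dots,t_n\}$ are linear, $t_i(x)=c_i\cdot x$, except in Sec. 4.4. We want the vector $\mathsf{opt}_T(\varphi)$ of their suprema over the models of $\varphi$. Its entries lie in $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$. Order and maxima of vectors are coordinatewise, and an empty maximum is $-\infty$. For rational data, $\ell\ge m,d,n$ denotes the total bit length of the linear atoms and objectives.

***Cells*** The *pattern* of a point is the vector $\sigma\in\{0,1\}^m$ of truth values of the $\alpha_j$. The *cell* $P_\sigma\subseteq\mathbb R^d$ consists of the points with pattern $\sigma$. If it is nonempty, its closure $\overline P_\sigma$ is obtained by making its strict inequalities non-strict.

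At most $\Phi$ cells are nonempty. To see this, choose a point in each and increase every $b_j$ slightly. The chosen points keep their patterns and now lie in different open regions of an arrangement of at most $m$ hyperplanes. Such an arrangement has at most $\Phi$ regions.

A pattern is *feasible* if it occurs in a model of $\varphi$. In that case every point of $P_\sigma\cap D$ extends to a model. Hence $\mathsf{opt}_T(\varphi)$ is the maximum, over feasible $\sigma$, of the vectors $\mathsf{val}(\sigma)$ given by
$$\mathsf{val}_i(\sigma)=\sup\{t_i(x):x\in P_\sigma\cap D\}.$$

***Solver Calls*** A *query* has the form $\psi\wedge\varphi^{(1)}\wedge\dots\wedge\varphi^{(s)}$. The $\varphi^{(j)}$ are copies of $\varphi$ with variables and uninterpreted symbols renamed apart. We assume that such copies can be satisfied independently, as holds for bit-vectors, arrays and uninterpreted functions. The formula $\psi$ is a quantifier-free linear formula over the arithmetic variables of the copies and fresh real and Boolean variables.

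The solver returns UNSAT, or the values of the variables of $\psi$ in some model. It may choose that model adversarially, knowing everything except future coin tosses.

A *black-box algorithm* is given $D$, the linear atoms and the objectives, and learns about $\varphi$ only through queries. In time bounds, inserting a copy of $\varphi$ counts as one step.

***Catalogues*** A *catalogue of size* $N\ge1$ consists of:

1. a set $G\subseteq\{0,1\}^\beta$ of at most $N$ *names*;
2. a map $v:G\to\overline{\mathbb R}^n$ with $\max_{w\in G}v(w)=\mathsf{opt}_T(\varphi)$;
3. a linear formula $\chi$, in $x$, $w$, $\nu$ and auxiliary variables, such that the pairs $(w,\nu)$ occurring in models of $\varphi\wedge\chi$ are exactly the pairs $(w,v(w))$ with $w\in G$.

Entries of $\nu$ are represented by real variables or by fractions written in binary, with Boolean flags for $\pm\infty$. The algorithm knows $\chi$ and $N$. It does not know $G$.

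### 3.2 HALVE Formalized

Fix a catalogue. For $U\in\overline{\mathbb R}^n$, the set of *live* names is
$$L(U)=\{w\in G: v(w)\not\le U\}.$$

For a set $H$ of bit strings, the query $\mathsf{Ask}(U,H,s)$ contains $s$ copies of $\varphi\wedge\chi$. It requires that their names be distinct and lie in $H$, and that $\nu\not\le U$ in each copy. It is satisfiable exactly when $|L(U)\cap H|\ge s$. To *absorb* a model is to replace $U$ by the maximum of $U$ and the $s$ returned vectors.

Set
$$J=\lceil\log N\rceil+1,\qquad \varepsilon=\frac1{2J},\qquad \tau=6nJ,\qquad S=128J^2\tau .$$

A *sample of rate* $2^{-e}$, for $0\le e\le J$, is drawn as follows. Embed $\{0,1\}^\beta$ in a field $\mathrm{GF}(2^{\beta'})$ with $\beta'\ge\max(\beta,J)$. For an explicit field, take the least such $\beta'$ of the form $2\cdot3^i$ and the modulus $X^{\beta'}+X^{\beta'/2}+1$. Choose a uniformly random polynomial $h$ of degree less than $\tau$. Let $H$ contain the strings $w$ for which the first $e$ bits of $h(w)$ vanish. The events $w\in H$ have probability $2^{-e}$ and are $\tau$-wise independent. Membership in $H$ has a propositional encoding of polynomial size.

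The state of HALVE is a pair $\langle U,M\rangle$, where $M$ is intended to bound $|L(U)|$. There are three rules.

- **INIT.** Set $U=(-\infty,\dots,-\infty)$ and $M=N$.
- **CUT** (when $M\ge1$). Let $e\ge0$ be the least integer for which $\mu=2^{-e}M<2S$. Draw a fresh sample $H$ of rate $2^{-e}$ and call $\mathsf{Ask}(U,H,\lceil\mu/2\rceil)$. Absorb the model if there is one. In either case, replace $M$ by $(1+\varepsilon)M/2$.
- **CHECK** (when $M<1$). Call $\mathsf{Ask}(U,\{0,1\}^\beta,1)$. On UNSAT, return $U$. Otherwise absorb the model and reset $M$ to $N$.

Each query contains at most $S=O(nJ^3)$ copies of $\varphi\wedge\chi$.

### 3.3 Soundness

**Theorem 1** (Soundness). *If HALVE returns $U$, then $U=\mathsf{opt}_T(\varphi)$.*

*Proof.* The vector $U$ is always a maximum of vectors $v(w)$, so $U\le\mathsf{opt}_T(\varphi)$. It is returned only when $L(U)$ is empty, that is, when $v(w)\le U$ for all $w\in G$. □

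### 3.4 Termination

The solver sees $H$ before it chooses a model. We therefore need the sample to be accurate for every set of names that the solver could cause us to eliminate.

We use a tail bound of Bellare and Rompel [2]. If $\tau\ge4$ is even and $Y$ is a sum of $\tau$-wise independent variables in $[0,1]$, then for $a>0$,
$$\Pr\big[|Y-\mathbb EY|\ge a\big]\le 8\left(\frac{\tau\,\mathbb EY+\tau^2}{a^2}\right)^{\tau/2}.\tag{1}$$

**Lemma 1.** *If $|L(U)|\le M$ holds before a CUT, then it holds afterwards with probability at least $1-8\cdot32^{-J}$.*

*Proof.* For $V\in\overline{\mathbb R}^n$, let $A_V=\{w\in L(U):v(w)\le V\}$. Each coordinate of $V$ matters only through its position among at most $N$ values. So there are at most $(N+1)^n\le2^{nJ}$ such sets, and $L(U)$ is one of them. Call $H$ *accurate* if, for all $V$,
$$\big|\,|A_V\cap H|-2^{-e}|A_V|\,\big|\le\varepsilon\mu/2 .$$

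If $e=0$, then $H$ is accurate. Otherwise $\mu\ge S\ge\tau$. Since $2^{-e}|A_V|\le\mu$, the fraction in (1), with $a=\varepsilon\mu/2$, is at most $8\tau/(\varepsilon^2\mu)\le1/4$. Hence $H$ is inaccurate with probability at most $2^{nJ}\cdot8\cdot2^{-\tau}\le8\cdot32^{-J}$.

Suppose that $H$ is accurate.

*Case 1: the query is unsatisfiable.* Then $|L(U)\cap H|<\mu/2$. By accuracy, $|L(U)|<(1+\varepsilon)M/2$.

*Case 2: a model is absorbed, giving $U'$.* All returned names lie in $A_{U'}\cap H$, which therefore has at least $\mu/2$ elements. By accuracy, $|A_{U'}|\ge(1-\varepsilon)M/2$. As $L(U')=L(U)\setminus A_{U'}$, we get $|L(U')|\le(1+\varepsilon)M/2$. □

**Theorem 2.** *Given a catalogue of size $N$, HALVE always terminates. Against every solver, it makes at most $\lceil\log N\rceil+3$ calls in expectation.*

*Proof.* A *pass* starts with $M=N$ and ends with the next CHECK. It makes at most $J+1$ calls, since
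$$N\left(\frac{1+\varepsilon}2\right)^J\le\tfrac12\exp(1/2)<1 .$$
Every pass except the last eliminates a live name, so the algorithm terminates.

Each pass starts with $|L(U)|\le M$. By Lemma 1, conditionally on the earlier passes, this inequality fails during the pass with probability at most $8J\cdot32^{-J}\le1/(J+2)$. If it does not fail, then $L(U)$ is empty at the CHECK and the algorithm stops. The expected number of passes is thus at most $(J+2)/(J+1)$, and the expected number of calls is at most $J+2$. □

For one objective, the multiple copies are needed only to obtain the sharp constant.

**Theorem 3** (Single-copy queries). *Given a catalogue of size $N$ for one objective, the optimum can be computed with zero error using $O(\log 2N)$ expected calls, each containing one copy of $\varphi$.*

*Proof.* Start with $U=-\infty$ and $e=0$. Repeatedly call $\mathsf{Ask}(U,H,1)$, where $H$ is defined by $e$ fresh random affine equations over $\mathrm{GF}(2)$. On a model, absorb it and add 4 to $e$. On UNSAT, stop if $e=0$, and otherwise subtract 1 from $e$. Correctness follows as in Thm. 1.

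Write $L=L(U)$ and $a=\log|L|$, with $a=-1$ when $L$ is empty. Consider the nonnegative potential
$$\Psi=1281(a+1)+|e-a-5| .$$
The quantity $a$ never increases, and decreasing it by $\delta$ decreases $\Psi$ by at least $1280\delta$. While $L\neq\emptyset$, put $\lambda=2^{a-e}$. By pairwise independence and the first two moments, the query is satisfiable with probability between $\lambda/(1+\lambda)$ and $\lambda$.

- If $e-a<1$, this probability is at least $1/3$. The expected change of $\Psi$ is at most $-4/3+2/3=-2/3$.
- If $e-a>6$, it is below $1/64$. The expected change is at most $4/64-63/64<-2/3$.
- Otherwise $1/64\le\lambda\le1/2$. Each live name is the only member of $L\cap H$ with probability at least $2^{-e}(1-\lambda)$. So, with probability at least $\lambda/4\ge1/256$, the solver must return one of the $\lceil|L|/2\rceil$ best live names. Then $a$ decreases by at least 1. The expected change is at most $4-1280/256=-1$.

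Hence $L$ becomes empty after $O(\log2N)$ calls in expectation. At that point $e$ is at most four times the number of calls made, and $e+1$ more calls finish. □

## 4. Implementation in Linear Arithmetic

We now construct catalogues. In each one, $\chi$ includes the constraints $\sigma_j\leftrightarrow\alpha_j(x)$ for fresh Boolean variables $\sigma_j$. Together with $\varphi$, these make $\sigma$ range over exactly the feasible patterns.

### 4.1 Real Variables

**Lemma 2.** *If $k=0$, the feasible patterns, with $v=\mathsf{val}$, form a catalogue of size $\Phi$. Its formula has polynomially many symbols in $m,d,n$, and its numerical constants are $0$, $1$ and the input coefficients.*

*Proof.* Take $w=\sigma$. For each objective $t_i$, introduce fresh $y,r\in\mathbb R^d$ and $\lambda\in\mathbb R^m$. For every $j$, assert
$$\sigma_j\to(a_j\cdot y\le b_j\ \wedge\ a_j\cdot r\le0\ \wedge\ \lambda_j\ge0),$$
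$$\neg\sigma_j\to(a_j\cdot y\ge b_j\ \wedge\ a_j\cdot r\ge0\ \wedge\ \lambda_j\le0).$$
Also assert
$$(\nu_i=\infty\ \wedge\ c_i\cdot r\ge1)\ \vee\ \Big(\sum_j\lambda_ja_j=c_i\ \wedge\ \nu_i=c_i\cdot y=\sum_j\lambda_jb_j\Big).$$
For feasible $\sigma$, the suprema of $t_i$ over $P_\sigma$ and $\overline P_\sigma$ agree. By linear programming duality, the first disjunct can be satisfied exactly when this supremum is infinite. The second can be satisfied exactly when it is finite and equals $\nu_i$. □

### 4.2 Integer Variables

Assume now that the data are rational, and scale the atoms to have integer coefficients. Write $x=(z,y)$, where $z$ holds the integer variables.

Closing a cell may now add new integer points, so strict inequalities need more care. By a *MILP* we mean a rational mixed-integer linear maximization problem with non-strict constraints.

**Lemma 3.** *From a feasible $\sigma$ and an index $i$, one can compute in polynomial time a feasible MILP $\Pi_{\sigma,i}$ with $k$ integer variables and value $\mathsf{val}_i(\sigma)$.*

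*Proof.* Write $\overline P_\sigma$ as $Az+By\le b$. Let the 0/1 vector $\eta$ mark the rows that are strict in $P_\sigma$. By Cramer's rule, the cone $\{\lambda\ge0:\lambda B=0\}$ is generated by integer vectors whose entries are at most a computable bound $\Delta_0\ge1$ of polynomial bit length. Put $\delta=1/(m\Delta_0)$, and let $\Pi_{\sigma,i}$ be
$$\max\{t_i(z,y):\ Az+By\le b,\ \ Az+By'\le b-\delta\eta,\ \ z\in\mathbb Z^k\}.$$

Fix $z\in\mathbb Z^k$ and let $F_z=\{y:(z,y)\in P_\sigma\}$. If a suitable $y'$ exists, then $y'\in F_z$. Conversely, suppose $F_z\ne\emptyset$. For each generator $\lambda$, the number $\lambda(b-Az)$ is a nonnegative integer, and it is positive if $\lambda\eta>0$. It is therefore at least $\delta\lambda\eta$, and Farkas' lemma provides $y'$.

Finally, a nonempty $F_z$ has closure $\{y:Az+By\le b\}$. So the two suprema agree for each $z$. □

We use the *flatness theorem*. It gives an integer $\omega=\omega(k)$ such that, on every convex body in $\mathbb R^j$ with $1\le j\le k$ and no integer points, some nonzero integer linear form varies by at most $\omega$. By Reis and Rothvoss [21], we may take $\omega=ck\lceil\log2k\rceil^3$ for an absolute integer constant $c$. Put
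$$q=2\omega+1 .$$

**Theorem 4** (Residue certificates). *There is a deterministic polynomial-time verifier with the following property. Fix a feasible MILP with $k\ge1$ integer variables whose linear relaxation has finite value. Call $z\in\mathbb Z^k$ certified if the verifier accepts it with some certificate. Then:*

1. *every certified vector extends to a feasible solution;*
2. *some certified vector extends to an optimal solution;*
3. *distinct certified vectors are incongruent modulo $q$.*

*All accepted vectors and certificates have polynomial length.*

*Proof.* See the appendix. □

We describe the remaining catalogues by deterministic polynomial-time procedures. Such a procedure receives $\sigma$ and a guessed string of polynomial length, and either rejects or outputs a pair $(w,\nu)$. The Cook–Levin construction turns it into the propositional part of $\chi$. Its behavior on infeasible patterns is irrelevant. When a name concerns only $t_i$, the other coordinates of its value are $-\infty$.

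**Lemma 4.** *For rational data and $k\ge1$, one can construct in polynomial time the formula of a catalogue of size $n\Phi q^k$. If $k\le\log\ell$, size $\Phi$ suffices.*

*Proof.* Guess $i$ and solve the linear relaxation of $\Pi_{\sigma,i}$. If it is unbounded, it has an improving recession direction with integer entries, so the feasible program $\Pi_{\sigma,i}$ is unbounded too. In this case output the name $(i,\sigma,0)$ and the value $\infty$.

Otherwise, guess $z$ and a certificate, and run the verifier of Thm. 4. If it accepts, output the name $(i,\sigma,z\bmod q)$. The value is the optimum of $\Pi_{\sigma,i}$ with $z$ fixed, which is a linear program. By part 3 of Thm. 4, the name determines the value. By parts 1 and 2, the largest value for $(i,\sigma)$ is $\mathsf{val}_i(\sigma)$. There are at most $n\Phi q^k$ names.

For the last claim we use Luo's theorem [20, Thm. 1.1]: a MILP with $k$ integer variables can be solved deterministically in $2^{O(k)}$ times a polynomial in its bit length. If $k\le\log\ell$, this is polynomial time. The procedure can then compute $\mathsf{val}(\sigma)$ itself and use $\sigma$ as the name. □

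### 4.3 The Main Theorem

**Theorem 5** (Main theorem). *Let $\varphi$ have $m$ linear atoms in $d$ arithmetic variables, $k$ of them integer. Let $T$ be any finite set of linear objectives, and let all coefficients be rational. Then HALVE, run as a black-box algorithm, always terminates with $\mathsf{opt}_T(\varphi)$ and spends time polynomial in $\ell$ per call. Against every solver, its expected number of calls is at most*
$$\lceil\log\Phi+\kappa\rceil+3=O(d\log(m+d)),$$
*where $\kappa=0$ if $k\le\log\ell$, and otherwise*
$$\kappa=k\log(2q)=k\log k+O(k\log\log4k).$$

*For $k=0$, the bound on calls also holds for arbitrary real coefficients, provided that the solver accepts them. In that case HALVE only copies and compares real numbers.*

*Proof.* Lemmas 2 and 4 give a catalogue of size $\Phi$ when $k\le\log\ell$. Otherwise $n\le\ell<2^k$, and Lemma 4 gives one of size $n\Phi q^k\le\Phi(2q)^k$. Apply Thms. 1 and 2, and use $\Phi\le(m+1)^d$ for the asymptotic bound.

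The parameters $\beta,J,\tau,S$ are polynomial in $\ell$. Every finite entry of $U$ is a catalogue value and has polynomial bit length. So each query can be built, and its answer absorbed, in polynomial time. The last claim follows from Lemma 2, which does not assume rationality. □

Luo's theorem is used only for $1\le k\le\log\ell$. Without it, the theorem holds for all $k\ge1$ with $\kappa=k\log q+\log n$.

**Corollary 1.** *The optimal value of a MILP with $k\ge1$ integer variables can be computed with zero error, in expected polynomial time, using $k\log k+O(k\log\log4k)$ expected SMT calls. This bound is independent of the coefficients and of the numbers of constraints and real variables.*

*Proof.* A conjunction of all the atoms has at most one feasible pattern. So $\Phi$ can be replaced by 1 in Lemma 4 and Thm. 5. □

### 4.4 Quadratic Objectives

We use two classical facts. A quadratic polynomial that is bounded above on a nonempty closed polyhedron attains its maximum there [10]. A solvable rational system of non-strict linear inequalities and one non-strict quadratic inequality has a rational solution of polynomial length [26].

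**Theorem 6.** *Let $k=0$, let the $n$ objectives be polynomials of degree at most two, and let all coefficients be rational. Then HALVE computes $\mathsf{opt}_T(\varphi)$ with at most $\lceil\log(n(\Phi+1))\rceil+3$ expected calls, using linear queries built in polynomial time.*

*Proof.* Guess $i$ and a set $I\subseteq\{1,\dots,m\}$ with $|I|\le d$. Solve the linear system
$$y\in\overline P_\sigma,\qquad a_j\cdot y=b_j\ \ (j\in I),\qquad \nabla t_i(y)\in\operatorname{span}\{a_j:j\in I\}.$$
If it has a solution, output the name $(i,I)$ and the value $t_i(y)$. By continuity, this value is at most $\mathsf{val}_i(\sigma)$.

The name determines the value. Indeed, let $y,y'$ be solutions for the same $(i,I)$, possibly with different patterns. Both gradients are orthogonal to $y'-y$, so
$$t_i(y')-t_i(y)=\tfrac12\big(\nabla t_i(y)+\nabla t_i(y')\big)\cdot(y'-y)=0 .$$
Solvable linear systems have short solutions. Hence all these values are at most a computable number $\Gamma$ of polynomial length.

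If $t_i$ is bounded above on $\overline P_\sigma$, its gradient at a maximizer lies in the span of the tight rows. Choosing $I$ to index a basis of those rows produces $\mathsf{val}_i(\sigma)$.

It follows that $t_i$ is unbounded above on $\overline P_\sigma$ exactly when some $y\in\overline P_\sigma$ has $t_i(y)\ge\Gamma+1$. As a second option, the procedure guesses such a $y$ of polynomial length and outputs the name $(i,\infty)$ with value $\infty$. This gives a catalogue of size $n(\Phi+1)$, and Thms. 1 and 2 apply. □

## 5. A Lower Bound

A returned model can contain many bits, so counting outputs does not immediately bound the number of calls. We use a chain of formulas on which the solver needs only two answers per query.

**Theorem 7.** *Let $m\ge d\ge1$ and $0\le k\le d$. There are $m$ rational atoms and one linear objective with the following property. Every zero-error black-box algorithm makes at least $\log\big(\binom md+1\big)$ expected calls on some formula over these atoms, against some solver. This holds with no limit on query size or computation time.*

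*Proof.* Choose rational vectors $a_1,\dots,a_m,c$ such that any $d$ of them are linearly independent, and put $t(x)=c\cdot x$. For each $d$-element set $I\subseteq\{1,\dots,m\}$, write $c=\sum_{j\in I}\lambda^I_ja_j$. Every $\lambda^I_j$ is nonzero. The expressions $\theta_I=\sum_{j\in I}\lambda^I_jb_j$ are therefore distinct linear forms in $b$. Choose a rational $b$ at which their values are distinct, and define
$$C_I\equiv\bigwedge_{j\in I:\ \lambda^I_j>0}\alpha_j\ \wedge\bigwedge_{j\in I:\ \lambda^I_j<0}\neg\alpha_j .$$
This is a translated cone with nonempty interior, on which $t$ has supremum $\theta_I$.

Multiplying $b$ by $R>0$ only translates each cone. The cone contains a unit cube, and hence a point of $D$, within a distance of its apex that is independent of $R$. So the supremum over $C_I\cap D$ is $R\theta_I-O(1)$. Fix $R$ large enough that these suprema are distinct.

List the cones in increasing order of their suprema. For $0\le j\le\binom md$, let $\varphi_j$ be the disjunction of the first $j$ cones. These formulas have distinct optima, and $\varphi_j\Rightarrow\varphi_{j+1}$.

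For a query $Q$, let $j(Q)$ be the least index for which $Q$ is satisfiable, if one exists, and fix a model for that index. The same model works for all larger indices. Our solver returns it when $j\ge j(Q)$, and returns UNSAT otherwise. Each query now has at most two possible answers.

With its coins fixed, an algorithm is thus a binary decision tree that sends the $\binom md+1$ formulas to different leaves. By Kraft's inequality and convexity, these leaves have average depth at least $\log(\binom md+1)$. Averaging over the coins proves the claim. □

**Corollary 2.** *For linear objectives, $k=0$ and $m\ge3d$, HALVE is within five expected calls of the worst-case optimum among zero-error black-box algorithms. For rational data, any $k$ and $m\ge d^2$, it is within a constant factor.*

*Proof.* If $m\ge3d$, then $\binom m{j-1}\le\frac12\binom mj$ for $1\le j\le d$. Hence $\Phi\le2\binom md$, and $\lceil\log\Phi\rceil+3<\log\binom md+5$. If $m\ge d^2$, then $\binom md\ge(m/d)^d\ge m^{d/2}$. Compare Thms. 5 and 7. □

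## 6. Related Work

***Optimization in SMT*** The problem and the black-box approach are those of Li et al. [19]. Their termination proof counts boundary classes, much as we count cells. Our number of calls is logarithmic in that count. Sebastiani and Tomasi [23] combine linear and binary search with linear programming inside the solver. Later systems support integer variables and several objectives [3, 24], and recent work treats bit-vector objectives [27]. Guo et al. [12] analyze solver calls for Pareto optimization over finite domains. We know of no earlier bound for our problem that matches the black-box lower bound.

***Optimization from Feasibility*** Exact bisection uses a number of calls proportional to the bit length of the possible answers [16]. Frank and Tardos [9] remove the dependence on the objective coefficients when the variables are integers in a bounded range, but the range still enters the bound. Cor. 1 needs no such range. Its queries are general SMT formulas, whereas bisection adds just one inequality to the input.

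***Hashing and Maximum Finding*** Testing the size of a set through a hashed sample is the idea of Goldwasser and Sipser [11]. Bellare, Goldreich and Petrank [1] use highly independent hashing and multi-witness queries to sample uniformly. Thm. 3 uses the isolation technique of Valiant and Vazirani [25].

It is known that an extreme element of a succinctly given order can be found with polynomially many NP queries and randomness [4, 15], or through approximate counting [13, 14]. Combined with the standard duality encoding in Lemma 2, such techniques would already give a coefficient-independent polynomial bound over the reals. Thm. 2 adds that a single call achieves each halving, for all objectives together. Lower bounds for solvers that return models have been studied for approximate counting [5].

***Integer Programming*** Recursion on flat directions is due to Lenstra [18]. Eisenbrand [8] applies it to the part of a polytope above an objective level, as we do. Our certificates also resemble the cutting-plane proofs of Cook, Coullard and Turán [6], and the certificates for approximate lattice distances of Lagarias, Lenstra and Schnorr [17]. The use of residues as names is inspired by Dadush, Eisenbrand and Rothvoss [7], who find an integer point in singly exponential time when a solution is known modulo $5(k+1)$. Thm. 4 supplies what hashing needs: a set of $k^{O(k)}$ vectors that contains an optimum and has polynomial-time membership certificates.

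## 7. Conclusions and Future Work

With rational coefficients and linear objectives, symbolic optimization takes $O(d\log(m+d))$ expected calls on queries of polynomial size, even with unbounded integer variables. Over the reals and for $m\ge3d$, our count is optimal in the black-box model up to five calls.

Three questions remain. We do not know whether a deterministic algorithm with polynomial time per call can achieve these bounds. We do not know whether the term $k\log k$ can be reduced to $O(k)$. Finally, only experiments can show whether fewer but larger queries help in program analysis.

## 8. Appendix

Norms are Euclidean. The following lemma applies the flatness theorem $k$ times while keeping the directions short.

**Lemma 5.** *Let $C\subseteq\mathbb R^k$ be compact and convex. Suppose that it contains the ball of radius $\rho>0$ about $0$, and that $C\cap\mathbb Z^k=\{0\}$. Then there are linearly independent $u_1,\dots,u_k\in\mathbb Z^k$ with $\|u_j\|\le2^j\omega/\rho$ such that, for every $j$ and every $p\in C$,*
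$$u_1\cdot p=\dots=u_{j-1}\cdot p=0\quad\Longrightarrow\quad|u_j\cdot p|\le2\omega .$$

*Proof.* Suppose that $u_1,\dots,u_{j-1}$ have been chosen, and let $V$ be their common kernel. Then $\Lambda=V\cap\mathbb Z^k$ is a lattice of full rank in $V$. Let $p_0$ belong to a basis of $\Lambda$. The coset $p_0+2\Lambda$ does not contain $0$, so it misses $C$. Thus $\frac12((C\cap V)-p_0)$ is a convex body in $V$ with no point of $\Lambda$.

Apply the flatness theorem in the coordinates of that basis. It gives a nonzero linear form on $V$ that is integral on $\Lambda$ and varies by at most $2\omega$ on $C\cap V$. Since $0\in C\cap V$, its absolute value there is at most $2\omega$.

The group $\mathbb Z^k/\Lambda$ is torsion-free, so a basis of $\Lambda$ extends to one of $\mathbb Z^k$. The form is therefore $p\mapsto u_j\cdot p$ for some $u_j\in\mathbb Z^k$. As it is nonzero on $V$, the vector $u_j$ is independent of its predecessors.

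Because $C$ contains the ball of radius $\rho$, the orthogonal projection of $u_j$ onto $V$ has norm at most $2\omega/\rho$. The rest of $u_j$ is a real combination of $u_1,\dots,u_{j-1}$. Subtracting integer multiples of these vectors brings its coefficients into $[0,1)$ without changing the form on $V$. Then
$$\|u_j\|\le\frac{2\omega}\rho+\sum_{i=1}^{j-1}\frac{2^i\omega}\rho=\frac{2^j\omega}\rho .\qquad\square$$

***Proof of Thm. 4*** Scale the data to integers, and write the program as
$$\max\{c\cdot z+c'\cdot y:\ Az+By\le b,\ z\in\mathbb Z^k\}.$$
Let $Z\subseteq\mathbb R^k$ be the projection of its linear relaxation. For $z\in Z$, let $f(z)$ be the optimum of the relaxation with $z$ fixed. This value is finite and attained.

*Step 1: bounding the coefficients.* By Farkas' lemma, $Z$ is defined by the inequalities $\lambda(b-Az)\ge0$, where $\lambda$ ranges over generators of $\{\lambda\ge0:\lambda B=0\}$. By duality,
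$$f(z)=c\cdot z+\min_\lambda\lambda(b-Az),$$
where $\lambda$ now ranges over the vertices of $\{\lambda\ge0:\lambda B=c'\}$. Using Cramer's rule, we can therefore compute an integer $\Delta\ge1$ of polynomial length such that:

- $Z$ is defined by finitely many non-strict inequalities with integer coefficients of absolute value at most $\Delta$;
- on $Z$, the function $f$ is a minimum of finitely many functions $(p_h\cdot z+r_h)/\gamma_h$, where all coefficients are integers of absolute value at most $\Delta$ and $\gamma_h\ge1$.

The verifier never lists these inequalities or functions. For the analysis, use this minimum to extend $f$ to all of $\mathbb R^k$.

*Step 2: bounding an optimum.* On $Z\cap\mathbb Z^k$, the values of $f$ are bounded above and have denominators at most $\Delta$. So the maximum is attained. Let $\gamma$ be its denominator. Then every optimal solution of the pure integer program
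$$\max\{s:\ (z,s)\in\mathbb Z^{k+1},\ z\in Z,\ \gamma_hs\le\gamma(p_h\cdot z+r_h)\text{ for all }h\}$$
maximizes $f$ on $Z\cap\mathbb Z^k$.

An integer program with finite optimum has an optimal solution whose length is polynomial in the dimension and in the length of the longest inequality, however many inequalities there are [22, §17.1]. Hence we can compute an integer $R\ge1$ of polynomial length such that $X=Z\cap[-R,R]^k$ contains an optimal integer vector.

*Step 3: breaking ties.* Put $W=(2R+1)^k$ and
$$g(z)=W\Delta^2f(z)+\sum_{j=1}^k(2R+1)^{j-1}z_j .$$
At two distinct integer points of $X$, the sums in this formula differ by at least $1$ and at most $W-1$. The values of $f$ are either equal or differ by at least $\Delta^{-2}$. Consequently, the values of $g$ differ by at least $1$, and a larger $f$ implies a larger $g$. So $g$ has a unique maximizer $z^*$ on $X\cap\mathbb Z^k$, and $z^*$ is optimal for the MILP.

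*Step 4: the verifier.* For $z\in X$, let
$$K(z)=\{z'\in X:g(z')\ge g(z)\}.$$
This set is compact and convex, since $g$ is continuous and concave. The number $E=kW(\Delta^3+1)$ bounds the Lipschitz constant of $g$ and the norms of the rows defining $X$. Put $\rho=1/(2E)$.

A certificate is a list $u_1,\dots,u_k\in\mathbb Z^k$. The verifier accepts $z$ if:

- $z\in X\cap\mathbb Z^k$;
- the $u_j$ are linearly independent and $\|u_j\|\le2^k\omega/\rho$;
- for each $j$ and each sign, no real $z'$ satisfies
$$z'\in K(z),\qquad u_i\cdot(z'-z)=0\ \ (i<j),\qquad\pm u_j\cdot(z'-z)\ge q .\tag{2}$$

Membership in $X$ and the value $g(z)$ are computed by linear programming. The condition $z'\in K(z)$ holds exactly when $z'\in[-R,R]^k$ and some $y$ satisfies
$$Az'+By\le b,\qquad W\Delta^2(c\cdot z'+c'\cdot y)+\sum_j(2R+1)^{j-1}z'_j\ge g(z).$$
Thus (2) amounts to $2k$ linear feasibility tests. The verifier runs in polynomial time, accepted inputs have polynomial length, and part 1 of the theorem holds.

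*Step 5: the optimum is certified.* Let $C$ be the set of points within distance $\rho$ of $K(z^*)-z^*$. It is compact and convex, and it contains the ball of radius $\rho$ about $0$.

Suppose $p\in C\cap\mathbb Z^k$. The integer point $z^*+p$ violates each inequality defining $X$ by at most $E\rho=1/2$. By integrality it violates none, so it lies in $X$. Also $g(z^*+p)\ge g(z^*)-1/2$. Step 3 then forces $p=0$.

Lemma 5 therefore applies to $C$. Since $q>2\omega$, the vectors it provides make every system (2) infeasible for $z=z^*$. This proves part 2.

*Step 6: residues are distinct.* Suppose that $z\ne z'$ are certified and congruent modulo $q$. By symmetry, assume $g(z')\ge g(z)$, so that $z'\in K(z)$. Let $u_1,\dots,u_k$ be a certificate for $z$. By linear independence, there is a least $j$ with $u_j\cdot(z'-z)\ne0$. This number is a nonzero multiple of $q$, so $z'$ solves one of the systems (2). That contradicts the acceptance of $z$, and proves part 3. □
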